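# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR RESCALED SAMPLE CORRELATION MATRICES, WITH A CORRECTED HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yin, Li, Tian and Zheng (2022) stated a central limit theorem for analytic linear spectral statistics of the rescaled sample correlation matrix $R^{-1}\hat R_n$, for independent component data whose dimension $p$ is proportional to the sample size. As printed, the theorem is false: we give a Gaussian population that meets all its assumptions and has a chi-square limit. Those assumptions force a certain eigenvalue $\kappa_p$, determined by the population correlation matrix $R$, to be $O(p)$. Adding only the requirement $\kappa_p=o(p)$, we give a short proof of the entire conclusion. The requirement holds whenever the condition number of $R$ is $o(p)$, and this order cannot be improved. The proof expands one determinant to second order, which reduces the problem to a sample covariance matrix with identity population covariance. It needs four moments, and neither $\|R\|$ nor $\|R^{-1}\|$ has to be bounded.

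*Key words and phrases:* Central limit theorem, Efron–Stein inequality, linear spectral statistic, perturbation determinant, rescaled sample correlation matrix.

## 1. Introduction

A hypothesis about a correlation matrix can be tested by rescaling the sample correlation matrix with the hypothesized value and examining the eigenvalues. Let $\mathbf y_1,\dots,\mathbf y_n$ be a sample in $\mathbb R^p$ with mean $\boldsymbol\mu$, nonsingular covariance matrix $\Sigma$ and correlation matrix $R$. Put

$$S_n=\frac1{n-1}\sum_{i=1}^n(\mathbf y_i-\bar{\mathbf y})(\mathbf y_i-\bar{\mathbf y})^T,\qquad \hat R_n=[\operatorname{diag}S_n]^{-1/2}S_n[\operatorname{diag}S_n]^{-1/2}.$$

We study the central limit theorem (CLT) for $\sum_j g(\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $R^{-1}\hat R_n$ and $p/n\to\rho\in(0,\infty)$.

### 1.1. Existing literature

For sample covariance matrices, the CLT is due to Bai and Silverstein (2004). Zheng, Bai and Yao (2015) gave a version with an unknown mean and a general fourth moment. Jiang (2004) and El Karoui (2009) found the limiting spectrum of $\hat R_n$ by comparing it with a covariance matrix. CLTs for $\hat R_n$ were obtained by Gao et al. (2017) when $R=I$, by Mestre and Vallet (2017) for Gaussian data, and by Yin, Zheng and Zou (2023) for more general populations.

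The CLT for $R^{-1}\hat R_n$ is Theorem 2 of Yin et al. (2022). Its proof is in an online supplement, which we have not consulted. Chen, Zheng and Zou (2024) treat $\hat R_nM$ for general $M$, assuming that $R$, $M$ and $M^{-1}$ have bounded norms.

For $g=\log$, the diagonal normalization factors out of the determinant exactly. Parolya, Heiny and Kurowicka (2024) and Zhao (2026) exploit this. For Gaussian data and arbitrary $R$, Zhao reduces the statistic to a Wishart log determinant minus a weighted trace. That reduction is the closest precedent we know for the form of our Theorem 2.

### 1.2. Our contributions

(I) We give a short proof of the CLT of Yin et al. (2022), with their mean and covariance, under their hypotheses together with Assumption 6 below. We show that, for every analytic $g$, the normalization only adds a constant and a multiple of one sum of independent variables. No martingale CLT and no new covariance between two resolvents is needed. The random matrix theorems we quote do not involve $R$ or any diagonal normalization.

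(II) We show that some extra assumption is unavoidable. Assumption 6 replaces by $o(p)$ a bound $O(p)$ that the original hypotheses already imply, and Example 1 shows that $O(p)$ is not enough.

Treating the normalization as a perturbation is an idea from the work cited above. Our other tools are also known: leave-one-out resolvent identities (Bai and Silverstein (2010)), the inequality of Efron and Stein (1981), the fourth-moment noncommutative Khintchine inequality and its iteration (Lust-Piquard (1986); Haagerup and Pisier (1993)), and a Stein-type differential equation for a characteristic function, as in Lytova and Pastur (2009).

Section 2 states the CLT and the counterexample. Section 3 states the two results from which the CLT follows, and Section 4 concludes. All proofs are in the Supplementary Material, which follows Section 4.

## 2. CLT

Write $R=(r_{k\ell})$ and $R^{1/2}=(g_{k\ell})$. Let $F_\rho$ be the Marčenko–Pastur law, including its atom at zero when $\rho>1$. Put $a_\rho=(1-\sqrt\rho)^2$ and $b_\rho=(1+\sqrt\rho)^2$.

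**Assumption 1.** *$\mathbf y_i=\boldsymbol\mu+[\operatorname{diag}\Sigma]^{1/2}R^{1/2}\mathbf x_i$, where $\mathbf x_i=(x_{1i},\dots,x_{pi})^T$.*

**Assumption 2.** *The $x_{ji}$ are i.i.d., with mean $0$, variance $1$ and fourth moment $\beta_x+3<\infty$.*

**Assumption 3.** *$p/n\to\rho\in(0,\infty)$.*

**Assumption 4.** *The test functions are real on $[a_\rho,b_\rho]$ and analytic in a domain containing this interval.*

**Assumption 5.** *The following finite limits exist:*

$$a_g=\lim\frac1p\sum_{k,h}g_{kh}^3(R^{-1/2})_{hk},\qquad c_g=\lim\frac1p\sum_{k,h}g_{kh}^4,\qquad d_R=\lim\frac1p\operatorname{tr}R^2,$$

$$a_R=\lim\frac1p\sum_{k,\ell}(R^{-1})_{k\ell}\,r_{k\ell}^3,\qquad h_R=\lim\frac1p\sum_{k,\ell}(R^{-1})_{k\ell}\,r_{k\ell}\sum_hg_{kh}^2g_{\ell h}^2 .$$

These are Assumptions 1 and 3–6 of Yin et al. (2022), without their logarithmic moment condition. We take the entries to have a single law, so the $o(1)$ in their fourth moment is zero.

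Let $\circ$ denote the entrywise product, with $R^{\circ0}$ the matrix of ones. Let $\kappa_p$ be the largest eigenvalue among the three matrices

$$R^{\circ j}\,\big(R^{-1}\circ R^{\circ(3-j)}\big),\qquad j=1,2,3. \tag{2.1}$$

Each is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative. Each has trace $\sum_{k,\ell}(R^{-1})_{k\ell}r_{k\ell}^3=p(a_R+o(1))$. Thus Assumption 5 already gives $\kappa_p=O(p)$.

**Assumption 6.** *$\kappa_p=o(p)$.*

**Remark 1.** Schur's inequality $\|P\circ R\|\le\|P\|$ gives $\kappa_p\le\|R\|\|R^{-1}\|$. Assumption 5 gives $\|R\|=O(\sqrt p)$, so $\|R^{-1}\|=o(\sqrt p)$ suffices for Assumption 6. This covers both examples in Remark 1 of Yin et al. (2022), one of which has unbounded norm. Assumption 6 also allows $\|R^{-1}\|$ to grow arbitrarily fast. For instance, if $R$ is block diagonal with $2\times2$ blocks, a block with correlation $r$ contributes trace $2(1+r^2)$ to (2.1), so $\kappa_p\le4$.

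With $\rho_{n-1}=p/(n-1)$, define

$$W(g)=\sum_{j=1}^pg(\lambda_j)-p\int g\,dF_{\rho_{n-1}} .$$

This is well defined with probability tending to one. When $\rho>1$, the $p-n+1$ zero eigenvalues cancel the atom, so the value assigned to $g(0)$ is irrelevant. Let $\underline s(z)$ be the Stieltjes transform of $(1-\rho)\delta_0+\rho F_\rho$. It satisfies $z=-1/\underline s+\rho/(1+\underline s)$.

**Theorem 1.** *Under Assumptions 1–6, $(W(g_1),\dots,W(g_K))$ converges in distribution to a Gaussian vector $(X_{g_1},\dots,X_{g_K})$ with*

$$\mathrm EX_g=-\frac1{2\pi\mathbf i}\oint_{\mathcal C}g(z)\,e(z)\,dz,\qquad \operatorname{Cov}(X_f,X_g)=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f(z_1)g(z_2)\,k(z_1,z_2)\,dz_2\,dz_1 .$$

*The contours run anticlockwise around $[a_\rho,b_\rho]$ and close to it, with $\mathcal C_1$ inside $\mathcal C_2$. Writing $\underline s_j=\underline s(z_j)$,*

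$$\begin{aligned}e(z)={}&\frac{\rho\,\underline s^3(1+\underline s)^{-3}}{[1-\rho\,\underline s^2(1+\underline s)^{-2}]^2}+\frac{\beta_x\rho\,\underline s\,\underline s'}{(1+\underline s)^3}\\&-\frac{\rho\,\underline s'\,[10-2a_R+\beta_x(4a_g+c_g-h_R)]}{4(1+\underline s)^2}+\frac{\rho\,\underline s'\,[6-2a_R+\beta_x(4a_g-c_g-h_R)]}{2(1+\underline s)^3},\end{aligned}\tag{2.2}$$

$$k(z_1,z_2)=2\left[\frac{\underline s_1'\underline s_2'}{(\underline s_1-\underline s_2)^2}-\frac1{(z_1-z_2)^2}\right]+2(d_R-2)\,\frac{\rho\,\underline s_1'\underline s_2'}{(1+\underline s_1)^2(1+\underline s_2)^2}. \tag{2.3}$$

Theorem 2 of Yin et al. (2022) asserts this conclusion without Assumption 6. The next example refutes that assertion.

**Example 1.** Let $P$ be the $3\times3$ matrix with all entries $1/3$. Take a Gaussian population with

$$R=R_0\oplus I_{p-3},\qquad R_0=\tfrac12(3-p^{-1})(I_3-P)+p^{-1}P ,$$

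and let $p/n\to\rho$. All the assumptions of Yin et al. (2022) hold, and the condition number of $R$ is asymptotic to $3p/2$. For $g(x)=x$, however, $W(g)$ converges in distribution to $(3\rho/16)\chi^2_2$.

## 3. Reduction to a Sample Covariance Matrix

Put

$$B=\frac1n\sum_i\mathbf x_i\mathbf x_i^T,\qquad \tilde B=\frac1{n-1}\sum_i(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^T .$$

Define $W_0(g)$ like $W(g)$, using the eigenvalues of $\tilde B$. Let

$$q(z)=\frac{\underline s(z)}{1+\underline s(z)}=\int\frac{x\,dF_\rho(x)}{x-z},\qquad m(g)=\frac1{2\pi\mathbf i}\oint_{\mathcal C}gq'\,dz=\int xg'(x)\,dF_\rho(x).$$

Finally, set $\gamma_1=2+\beta_xa_g$, $\gamma_2=2+\beta_xc_g$, $\gamma_3=2a_R+\beta_xh_R$, and

$$\phi=\frac\rho4\left[(3\gamma_2+\gamma_3-4\gamma_1)\,q+(4\gamma_1-\gamma_2-\gamma_3)\,q^2\right].$$

**Theorem 2.** *Under Assumptions 1–6,*

$$W(g)=W_0(g)-m(g)\operatorname{tr}R(B-I)+\frac1{2\pi\mathbf i}\oint_{\mathcal C}g\phi'\,dz+o_P(1).$$

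Write $\operatorname{tr}R(B-I)=\operatorname{tr}(B-I)+Z$, where $Z=\operatorname{tr}(R-I)B$. The first summand is itself a spectral statistic. The second is asymptotically independent of such statistics.

**Theorem 3.** *Under Assumptions 2–5, $(W_0(g_1),\dots,W_0(g_K),Z)$ converges in distribution. In the limit, the last coordinate is $N(0,2\rho(d_R-1))$ and is independent of the others.*

## 4. Conclusion and Discussion

Under Assumptions 1–6, the rescaled correlation statistic differs from a covariance statistic by a constant and a multiple of $\operatorname{tr}R(B-I)$, up to $o_P(1)$. This explains why $R$ enters the limiting covariance only through $d_R$. Example 1 shows that $o(p)$ cannot be relaxed to $O(p)$, either for $\kappa_p$ or for the condition number. We do not claim that the CLT fails for every sequence violating Assumption 6.

## Supplementary Material

### S1. Notation and quoted results

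We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\|A\|_4^4=\operatorname{tr}(AA^T)^2$. A linear map on matrices is identified with its matrix in the basis $\mathbf e_a\mathbf e_b^T$. The traceless part of $P$ is $P^\circ=P-p^{-1}(\operatorname{tr}P)I$. Constants $C$ do not depend on $n$.

We abbreviate $\mathbf x_1$ to $\mathbf x=(x_1,\dots,x_p)^T$. The symbols $\mathrm E_1$ and $\operatorname{Var}_1$ refer to $\mathbf x$ alone. The Efron–Stein inequality states that $\operatorname{Var}f\le n\,\mathrm E\operatorname{Var}_1f$ for a symmetric function $f$ of the sample. Direct expansion gives

$$\mathrm E(\mathbf x^TP\mathbf x-\operatorname{tr}P)(\mathbf x^TP'\mathbf x-\operatorname{tr}P')=\operatorname{tr}P(P'+P'^T)+\beta_x\sum_hP_{hh}P'_{hh}. \tag{S.1}$$

In particular, $\mathrm E|\mathbf x^TP\mathbf x-\operatorname{tr}P|^2\le C\|P\|_F^2$. For bounded entries, the fourth moment is at most $C\|P\|_F^4$ (Bai and Silverstein (2010, Lemma B.26)).

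We quote two classical facts, valid under Assumptions 2–4.

**(F1)** The empirical spectral distribution of $B$ converges to $F_\rho$ in probability. With probability tending to one, any given neighborhood of $[a_\rho,b_\rho]$ contains all eigenvalues of $B$ and $\tilde B$, apart from $p-n$ and $p-n+1$ zeros, respectively, when $\rho>1$. See Marčenko and Pastur (1967), Bai and Yin (1993), and Xiao and Zhou (2010).

**(F2)** Finitely many $W_0(g)$ converge jointly to Gaussian variables $X_g^0$. Their means and covariances are the integrals in Theorem 1 with kernels $e_0$ and $k_0$. Here $e_0$ is the first line of (2.2), and $k_0$ is (2.3) with $2(d_R-2)$ replaced by $\beta_x$. This is Theorem 2.2 of Zheng, Bai and Yao (2015) for identity covariance.

For $\rho>1$, the theorem cited in (F2) assumes analyticity near all of $[0,b_\rho]$. To remove this restriction, apply the tightness of the Stieltjes transform process (Bai and Silverstein (2004, Lemma 1.1)) to the transposed data, whose ratio is $1/\rho<1$. The nonzero eigenvalues of $(n-1)\tilde B/n$ interlace those of $B$, so $|W_0(g)|\le O_P(1)\sup|g|$, with the supremum over a small complex neighborhood of $[a_\rho,b_\rho]$. Polynomial approximation then gives (F2) as stated.

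### S2. The normalization is a small perturbation

Let $\mathbf u_k=R^{1/2}\mathbf e_k$ and $\mathbf v_k=R^{-1/2}\mathbf e_k$. Define the linear map

$$\mathcal T(P)=R^{-1/2}\operatorname{diag}(R^{1/2}PR^{1/2})R^{1/2}=\sum_k(\mathbf u_k^TP\mathbf u_k)\,\mathbf v_k\mathbf u_k^T .$$

Then $\mathcal T(I)=I$ and $\operatorname{tr}\mathcal T(P)=\operatorname{tr}RP$. Put

$$T^{ab}=\mathcal T(\mathbf e_a\mathbf e_b^T),\qquad T_i=\mathcal T(\mathbf x_i\mathbf x_i^T-I),\qquad V=\frac1n\sum_iT_i=\mathcal T(B-I).$$

The array $(T^{ab})_{cd}=\sum_k(\mathbf v_k)_c\,g_{ka}g_{kb}g_{kd}$ is symmetric in $a,b,d$. Split its four indices into two nonempty groups to obtain a matrix $\Phi$. Up to reordering and transposition,

$$\Phi=\sum_k\big(\mathbf v_k\otimes\mathbf u_k^{\otimes(3-j)}\big)\big(\mathbf u_k^{\otimes j}\big)^T\quad\text{for some }j\in\{1,2,3\}.$$

The two families of vectors here have Gram matrices $R^{-1}\circ R^{\circ(3-j)}$ and $R^{\circ j}$. Hence the nonzero squared singular values of $\Phi$ are the nonzero eigenvalues of (2.1), and

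$$\|\Phi\|^2\le\kappa_p,\qquad\|\Phi\|_F^2\le Cn,\qquad\|\Phi\|_4^4\le Cn\kappa_p. \tag{S.2}$$

These bounds pass to submatrices. The matrix of $\mathcal T$ is one such $\Phi$. Thus (S.1) gives, for deterministic $Y$,

$$\mathrm E\|T_1\|_F^2+\mathrm E(\operatorname{tr}T_1)^2\le Cn,\quad \mathrm E\|V\|_F^2+\mathrm E(\operatorname{tr}V)^2\le C,\quad \mathrm E|\operatorname{tr}T_1Y|^2\le C\|\mathcal T^*(Y^T)\|_F^2 . \tag{S.3}$$

**Lemma 1.** *We have $\mathrm E\|T_1\|^2=o(n)$ and $\mathrm E\|V\|^2\to0$. Moreover, $\operatorname{tr}V^2\to\rho\gamma_2$ and $\operatorname{tr}V^TV\to\rho\gamma_3$ in probability.*

*Proof.* Replace each entry by a standardized truncation within $\varepsilon$ of it in $L^4$, and mark the new objects by primes. The variables $x_ax_b-x_a'x_b'$, $a\le b$, are centered and uncorrelated, with variances $O(\varepsilon^2)$. So $\mathrm E\|T_1-T_1'\|_F^2\le C\varepsilon^2n$ and $\mathrm E\|V-V'\|_F^2\le C\varepsilon^2$, while $\beta_x$ changes by $O(\varepsilon)$. It therefore suffices to prove the lemma for bounded entries.

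For independent centered $\xi_a$ with bounded fourth moments and deterministic matrices $A_a$,

$$\mathrm E\Big\|\sum_a\xi_aA_a\Big\|_4^4\le C\sum_{a,b}\big(\|A_a^TA_b\|_F^2+\|A_aA_b^T\|_F^2\big)=C\big(\|\mathrm{row}(A_a)\|_4^4+\|\mathrm{col}(A_a)\|_4^4\big), \tag{S.4}$$

where row and col denote the block row and block column. Indeed, when the trace is expanded, only terms whose indices agree in pairs have nonzero mean.

Let $\mathcal J$ be a uniformly random subset of $\{1,\dots,p\}$. The usual decoupling identity reads

$$T_1=\sum_a(x_a^2-1)T^{aa}+4\,\mathrm E_{\mathcal J}\sum_{a\in\mathcal J,\ b\notin\mathcal J}x_ax_bT^{ab}. \tag{S.5}$$

Apply (S.4) once to the first sum. For the second, use Jensen's inequality and apply (S.4) first in $a$ and then in $b$. Every resulting block matrix is a submatrix of some $\Phi$, so $\mathrm E\|T_1\|_4^4\le Cn\kappa_p=o(n^2)$. In the expansion of $\mathrm E\operatorname{tr}(VV^T)^2$, at most $3n^2$ terms are nonzero. Hölder's inequality then gives $\mathrm E\|V\|_4^4\le3n^{-2}\mathrm E\|T_1\|_4^4\to0$. This proves the first two claims.

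Next, $T_1=\sum_k\eta_k\mathbf v_k\mathbf u_k^T$ with $\eta_k=(\mathbf u_k^T\mathbf x)^2-1$. By (S.1), $\mathrm E\eta_k\eta_\ell=2r_{k\ell}^2+\beta_x\sum_hg_{kh}^2g_{\ell h}^2$. Consequently,

$$\mathrm E\operatorname{tr}V^2=\frac1n\sum_k\mathrm E\eta_k^2\to\rho\gamma_2,\qquad \mathrm E\operatorname{tr}V^TV=\frac1n\sum_{k,\ell}(R^{-1})_{k\ell}r_{k\ell}\,\mathrm E\eta_k\eta_\ell\to\rho\gamma_3 .$$

Expand either trace as a sum over pairs $(T_i,T_j)$. The terms with $i=j$ contribute variance at most $n^{-3}\mathrm E\|T_1\|_F^4=O(1/n)$, by the fourth-moment bound after (S.1) and Minkowski's inequality. The other terms are uncorrelated for distinct unordered pairs. By (S.2) and (S.3), they contribute at most $Cn^{-2}\kappa_p\mathrm E\|T_2\|_F^2\to0$. ∎

### S3. Three resolvent estimates

Fix $z\notin[0,\infty)$, at distance $\nu$ from that half-line. Let $Q=(B-z)^{-1}$. Define $Q_i$ and $V_i$ by omitting the $i$th summand from $B$ and $V$. Let $s$ be the Stieltjes transform of $F_\rho$, and put

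$$\omega_i=\frac1{1+n^{-1}\mathbf x_i^TQ_i\mathbf x_i},\qquad\bar\omega=\frac1{1+n^{-1}\operatorname{tr}Q_1},\qquad\omega=\frac1{1+\rho s},\qquad\epsilon=\frac{\mathbf x^TQ_1\mathbf x-\operatorname{tr}Q_1}n .$$

We have the standard bounds $\|Q\|,\|Q_i\|\le1/\nu$ and $|\omega_i|,|\bar\omega|\le|z|/\nu$. By (S.1), $\mathrm E|\epsilon|^2\le C/n$. By (F1), $p^{-1}\operatorname{tr}Q_1\to s$ and $\omega_1,\bar\omega\to\omega$ in probability. The Marčenko–Pastur equation reads

$$q=1+zs=\omega s. \tag{S.6}$$

The Sherman–Morrison formula gives $\mathbf x_i^TQ=\omega_i\mathbf x_i^TQ_i$ and

$$\Delta:=Q-Q_1=-\frac{\omega_1}nQ_1\mathbf x\mathbf x^TQ_1=-\frac{\bar\omega}nQ_1\mathbf x\mathbf x^TQ_1-\bar\omega\epsilon\Delta . \tag{S.7}$$

Since $\Delta$ has rank at most one, $\|\Delta\|_1\le2/\nu$.

**Lemma 2.** *For every deterministic linear map $\mathcal L$ from $p\times p$ matrices to matrices or scalars,*

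$$\mathrm E\|\mathcal L(Q^\circ)\|_F^2\le C\big(\|\mathcal L\|^2+n^{-1}\|\mathcal L\|_F^2\big).$$

*The same holds for $Q_1$. For bounded $z$, one may take $C=O(\nu^{-10})$.*

*Proof.* Let $P$ not depend on $\mathbf x$, and put $P'=Q_1PQ_1$. By (S.7),

$$\operatorname{tr}P\Delta+\frac{\bar\omega}n\operatorname{tr}P'=-\frac{\omega_1}n(\mathbf x^TP'\mathbf x-\operatorname{tr}P')+\frac{\omega_1\bar\omega\epsilon}n\operatorname{tr}P'.$$

Since $|\operatorname{tr}P'|\le\sqrt p\,\|P'\|_F$, it follows that

$$\operatorname{Var}_1(\operatorname{tr}P\Delta)\le Cn^{-2}\|P\|_F^2, \tag{S.8}$$

with $C=O(\nu^{-10})$. For deterministic $P$, Efron–Stein now gives $\operatorname{Var}(\operatorname{tr}PQ^\circ)=\operatorname{Var}(\operatorname{tr}P^\circ Q)\le C\|P\|_F^2/n$. Summing over the coordinates of $\mathcal L$ bounds the total variance by $C\|\mathcal L\|_F^2/n$.

By exchangeability of the coordinates, $\mathrm EQ^\circ$ is a multiple of $\mathbf 1\mathbf 1^T-I$. Hence $\|\mathrm EQ^\circ\|_F\le\sqrt2\,\|\mathrm EQ^\circ\|\le C/\nu$, which bounds the mean. The proof for $Q_1$ is the same. ∎

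**Lemma 3.** *$\operatorname{tr}VQ^\circ\to-\rho\gamma_1\omega s^2$ in $L^2$.*

*Proof.* We have

$$\operatorname{tr}VQ^\circ-\operatorname{tr}V_1Q_1^\circ=\operatorname{tr}V_1^\circ\Delta+n^{-1}\operatorname{tr}T_1Q_1^\circ+n^{-1}\operatorname{tr}T_1^\circ\Delta .$$

Consider $\mathrm E\operatorname{Var}_1$ of each term on the right. For the first it is $O(n^{-2})$, by (S.8). For the second it is $O((\kappa_p+1)/n^2)$, by (S.3) and Lemma 2 with $\mathcal L=\mathcal T^*$. For the third it is at most $Cn^{-2}\mathrm E\|T_1\|^2$. All three are $o(1/n)$, so $\operatorname{Var}(\operatorname{tr}VQ^\circ)\to0$.

For the mean, symmetry, $\mathrm ET_1=0$ and (S.7) give

$$\mathrm E\operatorname{tr}VQ^\circ=\mathrm E\operatorname{tr}T_1^\circ\Delta=-n^{-1}\mathrm E\big[\bar\omega\,\mathbf x^TQ_1T_1Q_1\mathbf x\big]+o(1).$$

The error is at most $C\,\mathrm E(p^{-1}|\operatorname{tr}T_1|+|\epsilon|\|T_1\|)$, which tends to zero by (S.3) and Lemma 1. Apply (S.1) to each term of $\sum_k\eta_k(\mathbf x^TQ_1\mathbf v_k)(\mathbf u_k^TQ_1\mathbf x)$. This yields

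$$\mathrm E_1\mathbf x^TQ_1T_1Q_1\mathbf x=\operatorname{tr}Q_1\mathcal L(Q_1),\qquad \mathcal L(P)=2\mathcal T(P)+\beta_x\sum_hT^{hh}P\mathbf e_h\mathbf e_h^T .$$

The last sum multiplies the $h$th column of $P$ by $T^{hh}$. So (S.2) gives $\|\mathcal L\|^2\le C\kappa_p$ and $\|\mathcal L\|_F^2+\|\mathcal L(I)\|_F^2\le Cn$. With $\hat s=p^{-1}\operatorname{tr}Q_1$,

$$\operatorname{tr}Q_1\mathcal L(Q_1)=\hat s^2\operatorname{tr}\mathcal L(I)+\hat s\operatorname{tr}Q_1^\circ\mathcal L(I)+\operatorname{tr}Q_1\mathcal L(Q_1^\circ).$$

By Lemma 2, the last two terms are $O(\sqrt{n(\kappa_p+1)})=o(n)$ in $L^1$. Finally, $\bar\omega\hat s^2\to\omega s^2$ boundedly in probability, and

$$n^{-1}\operatorname{tr}\mathcal L(I)=n^{-1}\Big[2p+\beta_x\sum_{k,h}g_{kh}^3(R^{-1/2})_{hk}\Big]\to\rho\gamma_1 .\qquad∎$$

**Lemma 4.** *Let $Y=JPJ'$, where $J,J'\in\{V,V^T\}$ and $P\in\{I,Q\}$. Then $\operatorname{tr}QY=s\operatorname{tr}Y+o_P(1)$.*

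*Proof.* Let $Y_1=J_1P_1J_1'$ be the same product formed from $V_1$ and $Q_1$. The event $\Omega=\{\|B\|\le b_\rho+1\}$ has probability tending to one, and $\|\mathbf x\|^2\le Cn$ on it. Write $\approx$ when the difference, multiplied by $1_\Omega$, tends to zero in $L^1$. We claim that

$$\mathbf x^TQ_1Y\mathbf x\approx\mathbf x^TQ_1J_1PJ_1'\mathbf x\approx\mathbf x^TQ_1Y_1\mathbf x\approx\operatorname{tr}Q_1Y_1\approx\operatorname{tr}QY .$$

The four steps use (S.3) and Lemma 1 as follows.

1. The vectors $J_1^TQ_1\mathbf x$ and $J_1'\mathbf x$ are bounded in $L^2$. On $\Omega$, they differ from $J^TQ_1\mathbf x$ and $J'\mathbf x$ by at most $Cn^{-1/2}\|T_1\|$, which tends to zero in $L^2$.

2. Only $P=Q$ needs attention. The error is at most $Cn^{-1}|\mathbf x^TQ_1J_1Q_1\mathbf x|\,|\mathbf x^TQ_1J_1'\mathbf x|$. By (S.1), the first form is $O(\sqrt n)$ in $L^2$, and the second is $\operatorname{tr}V_1Q_1+O(1)$ in $L^2$. Moreover, $|\operatorname{tr}V_1Q_1-\operatorname{tr}VQ|\le C\|V_1\|+Cn^{-1/2}\|T_1\|_F$, and $\operatorname{tr}VQ$ is bounded in $L^2$ by Lemma 3 and (S.3). The error is therefore $O(n^{-1/2})$ in $L^1$.

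3. By (S.1), the mean absolute error is at most $C\,\mathrm E\|Y_1\|_F\le C\,\mathrm E\|V_1\|\|V_1\|_F\to0$.

4. The error is at most $C\|V_1\|^2+Cn^{-1}\|T_1\|_F(\|V\|_F+\|V_1\|_F)$, whose mean tends to zero.

By symmetry the same estimate holds for every observation. Since $\operatorname{tr}QY=O_P(1)$ and $n^{-1}\sum_i\omega_i\to\omega$ in probability,

$$\operatorname{tr}Y+z\operatorname{tr}QY=\operatorname{tr}BQY=\frac1n\sum_i\omega_i\,\mathbf x_i^TQ_iY\mathbf x_i=\omega\operatorname{tr}QY+o_P(1).$$

The lemma follows because $(\omega-z)s=1$, by (S.6). ∎

### S4. Proof of Theorem 2

*Step 1: the perturbation.* Let $D=\operatorname{diag}(R^{1/2}\tilde BR^{1/2})$ and $A=R^{-1/2}D^{-1/2}R^{1/2}$. Then $R^{-1}\hat R_n$ is similar to $A\tilde BA^T$. Put $\tilde V=\mathcal T(\tilde B-I)=R^{-1/2}(D-I)R^{1/2}$. We have

$$\tilde B-B=\frac{(B-I)-(n\bar{\mathbf x}\bar{\mathbf x}^T-I)}{n-1},\qquad \mathrm E\|\tilde B-B\|_1\le\frac{2p}{n-1}. \tag{S.9}$$

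The coordinates of $\sqrt n\,\bar{\mathbf x}$ are i.i.d. and standardized, with bounded fourth moments. So the first bound in (S.3) applies to this vector too. Hence $\|\tilde V-V\|_F$ and $\operatorname{tr}(\tilde V-V)$ are $O_P(n^{-1/2})$.

By Lemma 1, $\|\tilde V\|=o_P(1)$. With probability tending to one, $A=(I+\tilde V)^{-1/2}$ is thus given by the binomial series. The terms beyond the quadratic one have total trace norm at most $C\|\tilde V\|\|\tilde V\|_F^2$. For $\Theta=A-I$, we obtain

$$\|\Theta+\tfrac12V\|_F=o_P(1),\qquad\operatorname{tr}\Theta=-\tfrac12\operatorname{tr}V+\tfrac38\rho\gamma_2+o_P(1). \tag{S.10}$$

Put $G=A^TA-I=\Theta+\Theta^T+\Theta^T\Theta$. Then $\|G+\frac12(V+V^T)\|_F=o_P(1)$. In particular, $\|G\|=o_P(1)$ and $\|G\|_F=O_P(1)$.

*Step 2: the determinant.* Take $\mathcal C$ to be a thin rectangle around $[a_\rho,b_\rho]$, leaving $0$ outside if $\rho\ne1$. The ordered eigenvalues of $A\tilde BA^T$ are uniformly within a factor $1+o_P(1)$ of those of $\tilde B$. So the eigenvalue locations in (F1) hold for this matrix too. Let $U=BQ=I+zQ$ and $\tilde U=\tilde B(\tilde B-z)^{-1}$. Then

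$$\frac{\det(A\tilde BA^T-z)}{\det(\tilde B-z)}=\det(I+G\tilde U).$$

With probability tending to one, the logarithmic series defines $\ell(z)=\operatorname{tr}\log(I+G\tilde U)$ near $\mathcal C$. The argument principle and integration by parts give

$$W(g)-W_0(g)=-\frac1{2\pi\mathbf i}\oint_{\mathcal C}g'(z)\,\ell(z)\,dz. \tag{S.11}$$

On $\mathcal C$, the terms of order three and higher total $O_P(\|G\|\|G\|_F^2)$. Also, $\|\tilde U-U\|_1=O_P(1)$ by (S.9), so replacing $\tilde U$ by $U$ costs $O_P(\|G\|)$. Since $U$ is symmetric, we find, uniformly on $\mathcal C$,

$$\ell=\frac{2\operatorname{tr}U}p\operatorname{tr}\Theta+2z\operatorname{tr}\Theta Q^\circ+\operatorname{tr}\Theta^T\Theta U-\frac12\operatorname{tr}(GU)^2+o_P(1). \tag{S.12}$$

*Step 3: the limit at a fixed nonreal $z$.* Both $\Theta$ and $V$ lie in the deterministic $p$-dimensional space $\{R^{-1/2}\Lambda R^{1/2}:\Lambda\text{ diagonal}\}$. Let $\Pi$ be the orthogonal projection onto it. Since $\|\Pi\|=1$ and $\|\Pi\|_F^2=p$, Lemma 2 gives, for bounded $z$,

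$$\mathrm E\|\Pi Q^\circ\|_F\le C|\operatorname{Im}z|^{-5}. \tag{S.13}$$

Therefore

$$|\operatorname{tr}(2\Theta+V)Q^\circ|\le\|2\Theta+V\|_F\,\|\Pi Q^\circ\|_F=o_P(1).$$

By Lemma 3 and (S.6), the second term of (S.12) tends to $\rho\gamma_1z\omega s^2=\rho\gamma_1q(q-1)$.

For $J,J'\in\{V,V^T\}$, Lemma 4 gives

$$\operatorname{tr}UJJ'=q\operatorname{tr}JJ'+o_P(1),\qquad \operatorname{tr}UJUJ'=q^2\operatorname{tr}JJ'+o_P(1).$$

Together with (S.10) and Lemma 1, this evaluates the other three terms of (S.12). In order, the four terms give

$$\begin{aligned}\ell&=q\big(-\operatorname{tr}V+\tfrac34\rho\gamma_2\big)+\rho\gamma_1q(q-1)+\tfrac14\rho\gamma_3q-\tfrac14\rho(\gamma_2+\gamma_3)q^2+o_P(1)\\&=-q\operatorname{tr}V+\phi+o_P(1).\end{aligned} \tag{S.14}$$

*Step 4: integration.* It suffices to show that $\sup_{\mathcal C}\|\Pi Q^\circ\|_F=O_P(1)$. Indeed, (S.12) then makes the remainder in (S.14) uniformly $O_P(1)$ on $\mathcal C$. By bounded convergence we may insert (S.14) into (S.11), which proves the theorem because $\operatorname{tr}V=\operatorname{tr}R(B-I)$.

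Cover $\mathcal C$ by finitely many open discs whose closures avoid $[a_\rho,b_\rho]\cup\{0\}$. Choose each disc either away from the real axis or centered on it. By (F1), $Q$ is holomorphic on all the closed discs with probability tending to one. On a disc of the first kind, Cauchy's formula and (S.13) give the required bound on compact subsets.

On a disc with real diameter $[t_1,t_2]$, apply Cauchy's formula instead to $(z-t_1)^5(z-t_2)^5\,\Pi Q^\circ(z)$. On the boundary circle, $|z-t_1||z-t_2|=(t_2-t_1)|\operatorname{Im}z|$, which cancels the singularity in (S.13). The bound on compact subsets follows again. ∎

### S5. Proof of Theorem 3

Put $H=R-I$ and $\sigma^2=2\rho(d_R-1)$. By (F2) and the linearity of $W_0$, it suffices to prove that

$$\psi(\tau):=\mathrm Ee^{\mathbf i(\tau Z+W_0(g))}=e^{-\sigma^2\tau^2/2}\,\psi(0)+o(1). \tag{S.15}$$

We may take $g(x)=c_0+\sum_jc_j\log(x+t_j)$, a finite sum with real $c_j$ and $t_j\ge1$. To see this, consider the uniform closure of these functions on a thin rectangle around $[a_\rho,b_\rho]$. Differentiation in $t_j$ shows that it contains all powers of $(x+2)^{-1}$. By Runge's theorem, it contains every given test function if the rectangle is thin enough. By (F2), a uniformly small change in $g$ changes $W_0(g)$ by an amount that is asymptotically small in probability.

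Let $\xi=\mathbf x^TH\mathbf x$. Since $H$ has zero diagonal, $\mathrm E\xi=0$, $\mathrm E\xi\mathbf x=0$ and $\mathrm E\xi^2/n=2\|H\|_F^2/n\to\sigma^2$. The decoupling in (S.5), followed by (S.4) with scalar blocks, gives $\mathrm E\xi^4\le C\|H\|_F^4=O(n^2)$.

Let $\mathbf w$ be the mean of $\mathbf x_2,\dots,\mathbf x_n$. The updating formula for a sample covariance matrix is

$$\tilde B=\tilde B_1+\frac1n(\mathbf x-\mathbf w)(\mathbf x-\mathbf w)^T,\qquad\tilde B_1=\frac1{n-1}\sum_{i\ge2}(\mathbf x_i-\mathbf w)(\mathbf x_i-\mathbf w)^T .$$

Put $P_j=(\tilde B_1+t_j)^{-1}$, $\theta_j=n^{-1}(\mathbf x-\mathbf w)^TP_j(\mathbf x-\mathbf w)\ge0$ and $\delta_j=\theta_j-\mathrm E_1\theta_j$. By (S.1),

$$\mathrm E\delta_j^2=O(1/n),\qquad\mathrm E_1\xi\delta_j=2n^{-1}\operatorname{tr}HP_j .$$

The last quantity tends to zero in $L^1$. Indeed, $\operatorname{tr}HP_j=\operatorname{tr}HQ^\circ(-t_j)+\operatorname{tr}H[P_j-Q(-t_j)]$. Both terms are $O(\|H\|_F)=O(\sqrt n)$ in $L^1$, by Lemma 2 and the bound $\mathrm E\|\tilde B_1-B\|_1\le C$.

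By the rank-one determinant formula, $\tau Z+W_0(g)=L+\zeta$, where $L$ does not depend on $\mathbf x$ and

$$\zeta=\frac{\tau\xi}n+\sum_jc_j\log\frac{1+\theta_j}{1+\mathrm E_1\theta_j}.$$

Let $\zeta_0=\tau\xi/n+\sum_jc_j\delta_j/(1+\mathrm E_1\theta_j)$ and $\delta=|\xi|/n+\sum_j|\delta_j|$. The first two derivatives of $\log(1+t)$ are bounded for $t\ge0$. Hence, for bounded $\tau$,

$$|\zeta|\le C\delta,\qquad |e^{\mathbf i\zeta}-1-\mathbf i\zeta_0|\le C\min(\delta,\delta^2)\le C\delta^{3/2}.$$

Hölder's inequality gives $\mathrm E|\xi|\delta^{3/2}\le(\mathrm E\xi^4)^{1/4}(\mathrm E\delta^2)^{3/4}=O(n^{-1/4})$. Since $Z=n^{-1}\sum_i\mathbf x_i^TH\mathbf x_i$, symmetry yields

$$\psi'(\tau)=\mathbf i\,\mathrm E\big[\xi e^{\mathbf iL}e^{\mathbf i\zeta}\big]=-\mathrm E\big[e^{\mathbf iL}\,\mathrm E_1\xi\zeta_0\big]+o(1)=-\sigma^2\tau\,\psi(\tau)+o(1),$$

uniformly for bounded $\tau$. Integrating proves (S.15). ∎

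### S6. Proof of Theorem 1

Let $\iota(x)=x$. By (S.9) and (S.1), $\operatorname{tr}(B-I)=W_0(\iota)+o_P(1)$. Theorems 2 and 3 show that the $W(g)$ converge jointly to the Gaussian variables

$$X_g=X_g^0-m(g)\,(X_\iota^0+Z_\infty)+\frac1{2\pi\mathbf i}\oint_{\mathcal C}g\phi'\,dz,$$

where $Z_\infty\sim N(0,2\rho(d_R-1))$ is independent of the $X^0_g$.

Since $e_0(z)=O(|z|^{-3})$ at infinity, $\mathrm EX^0_\iota=0$. The mean kernel is therefore $e_0-\phi'$. Using $q=1-(1+\underline s)^{-1}$ and $q'=\underline s'/(1+\underline s)^2$, we get

$$-\phi'=-\frac{\rho\,\underline s'\,(4\gamma_1+\gamma_2-\gamma_3)}{4(1+\underline s)^2}+\frac{\rho\,\underline s'\,(4\gamma_1-\gamma_2-\gamma_3)}{2(1+\underline s)^3}.$$

This is the second line of (2.2).

Differentiating the equation for $\underline s$ gives $\underline s'/\underline s^2-1=\rho q'$. Hence, as $z_2\to\infty$,

$$k_0(z_1,z_2)=(2+\beta_x)\rho\,q'(z_1)\,z_2^{-2}+O(|z_2|^{-3}).$$

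Expanding $\mathcal C_2$ to a large circle gives $\operatorname{Cov}(X_g^0,X_\iota^0)=(2+\beta_x)\rho\,m(g)$. Since $m(\iota)=1$,

$$\begin{aligned}\operatorname{Cov}(X_f,X_g)-\operatorname{Cov}(X_f^0,X_g^0)&=\rho\,m(f)m(g)\,[-2(2+\beta_x)+(2+\beta_x)+2(d_R-1)]\\&=\rho\,m(f)m(g)\,[2(d_R-2)-\beta_x].\end{aligned}$$

The product $m(f)m(g)$ corresponds to the kernel $q'(z_1)q'(z_2)$. This correction therefore turns $k_0$ into (2.3). ∎

### S7. Proof of Example 1

The matrix $R_0$ is positive definite with unit diagonal, and its off-diagonal entries tend to $-1/2$. The matrices $R_0^{1/2}$, $p^{-1}R_0^{-1/2}$ and $p^{-1}R_0^{-1}$ all converge. So every limit in Assumption 5 exists.

Take $\Sigma=R$. Let $S_0$ and $\hat R_0$ be the upper left $3\times3$ blocks of $S_n$ and $\hat R_n$. Put $\lambda=(3-p^{-1})/2$ and $t=\operatorname{tr}P\hat R_0$. Because $\hat R_n$ has unit diagonal,

$$W(\iota)=\operatorname{tr}R_0^{-1}\hat R_0-3=(3-t)/\lambda+pt-3 .$$

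Let $\mathbf d\in\mathbb R^3$ have coordinates $(S_0)_{kk}^{-1/2}$, so that $t=\mathbf d^TS_0\mathbf d/3$. The matrix $R_0^{-1/2}S_0R_0^{-1/2}$ is a $3\times3$ block of $\tilde B$ and tends to $I_3$ in probability. Thus

$$pt=(1+o_P(1))\,\frac p3\,\mathbf d^TR_0\mathbf d=(1+o_P(1))\Big[\frac13\|P\mathbf d\|^2+\frac{\lambda p}3\|(I_3-P)\mathbf d\|^2\Big].$$

By the classical CLT and the delta method, $\sqrt n(\mathbf d-\mathbf 1)$ converges to a centered Gaussian vector with covariance $\lim(r_{k\ell}^2/2)_{k,\ell\le3}=\frac38(I_3+P)$. Hence $\|P\mathbf d\|^2\to3$ in probability, and $n\|(I_3-P)\mathbf d\|^2\to\frac38\chi_2^2$ in distribution. It follows that $pt\to1+(3\rho/16)\chi^2_2$ in distribution. Since $(3-t)/\lambda\to2$ in probability, the claim follows. ∎
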